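# LOWER BOUNDS FOR FACE DESCENT IN QUADRATIC BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The descent algorithm of Han, Liu and Wang minimizes exactly over one face in each iteration and leaves the choice of the next face open. We study it on problems whose lower level solution is $\max\{x,0\}$ and whose upper level objective is a positive definite quadratic in $x\in R^n$, with condition number $\kappa$. Choosing the steepest face or the best adjacent face can require $2^{\Omega(n)}$ iterations, and $\Omega(\kappa)$ iterations merely to halve the error. Both orders are sharp. On a second family, every rule that reverses a uniformly random set of improving signs, of a size it may choose freely, requires $2^{\Omega(n^{1/30})}$ iterations with high probability.

**Key words.** Bilevel programming, quadratic programming, descent algorithm, randomized rule, lower bound

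## 1. Introduction

Vicente et al. [2] applied steepest descent to quadratic bilevel programs. Han, Liu and Wang [1] showed that this method can zigzag towards a point which is not a local solution. They replaced the line search by exact minimization over a face of the K-K-T feasible set, and bounded the number of iterations by the number of faces. We ask how far a good choice of faces can improve this bound.

Two obstacles are known. Finding a local solution is NP-hard already for linear bilevel programs [3]. Moreover, by the examples of Murty [4] and Fathi [5], the solution path of a quadratic program with one parameter can have exponentially many pieces. We remove both obstacles. Our problems are equivalent to minimizing a strictly convex quadratic without constraints, and some choice of faces always solves them in $n$ iterations.

The closest lower bounds concern other methods or larger classes. De Loera et al. [6] gave an exponential example for Wolfe's method, which inserts one point at a time. Bach et al. [7] treated all pivot rules of the active-set method for convex maximization. On abstract cubes, lower bounds are known for reversing all improving coordinates [8] and for reversing a random one [9]; see also [10]. Fearnley [11] treated policy iteration with all improving switches. Friedmann, Hansen and Zwick [12] proved a bound $2^{\Omega(n^{1/4})}$ for the random edge simplex rule. These constructions do not supply a positive definite quadratic whose minimizers over orthants behave in the required way. Random selection of branches has recently been proposed for complementarity constraints [13], which gives a further reason to study random choices.

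In this paper, we construct such quadratics. Both constructions start from the Klee–Minty cube, essentially in the equal-step form of Kitahara and Mizuno [14]. Since exact minimization would cut across this cube, we add constraints that keep changing sign and thereby keep blocking the shortcuts, like the pallets of a clock. The idea of making random pivots predictable by enlarging gadgets appears in [12].

Section 2 defines the rules and a method of building quadratics. Section 3 records upper bounds. Greedy rules are treated in Section 4 and random rules in Section 5. Section 6 concludes.

## 2. Preliminaries

We consider the problem (QBP):

$$\begin{aligned}\min\ & f(x)=\tfrac12(x-a)^TP^{-1}(x-a)\\ \text{s.t. }& y\le M\mathbf 1,\quad y-x\le M\mathbf 1,\quad y\in\arg\min_{y\ge0}\{\tfrac12y^Ty-x^Ty\}.\end{aligned}$$

Here $P$ is symmetric positive definite with condition number $\kappa$, and $M$ is so large that $\{f\le f(0)\}\subset(-M,M)^n$. A translation of $x$ gives the form used in [1]. The only local solution is $x=a$, with value $0$.

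For $\sigma\in\{\pm1\}^n$, let $x(\sigma)$ minimize $f$ on the orthant $O_\sigma=\{x\mid\sigma_ix_i\ge0\ \forall i\}$. Its gradient $\gamma$ satisfies $\sigma_i\gamma_i\ge0$ and $x_i\gamma_i=0$. Call $i$ *eligible* if $\gamma_i\ne0$.

**Definition 2.1.** A run starts at some $x_0=x(\sigma^0)$ and repeats one of the following rules until it reaches $a$.

- *Rule (S)* reverses all eligible signs and minimizes on the new orthant. This orthant contains the steepest descent ray.
- *Rule $(B_q)$* minimizes over all $x$ with $x_i(x_k)_i<0$ for at most $q$ indices. Thus $(B_0)$ takes the best orthant containing $x_k$, and larger $q$ allows lookahead.
- A *uniform rule* chooses a number $N\ge1$ in any way, possibly using the instance, the history and random bits. It reverses a uniformly random set of $N$ eligible signs and minimizes on the new orthant.

Uniform rules include (S), a random single reversal, and a random nonempty set of reversals.

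**Lemma 2.1.** Rules (S), $(B_0)$ and all uniform rules are implementations of Algorithm 4.1 of [1].

*Proof.* That algorithm takes a vertex of the smallest face containing the iterate and scans its feasible neighbors. It jumps to a scanned neighbor if this is better than the iterate. Otherwise, if the neighbor gives a feasible descent direction, it minimizes over any maximal feasible face containing both points.

In the coordinates $(y,y-x)$, the relaxed K-K-T set is $[0,M]^{2n}$. Its maximal complementary faces are the truncated orthants. We may take the origin as the vertex. Its neighbors are the points with one coordinate $x_i=\pm M$ and all others zero, and they are worse than the iterate. Since $\gamma^Tx=0$, the feasible descent neighbors are those with $x_i=-\sigma_iM$ and $i$ eligible. Hence any orthant that contains the iterate and reverses an eligible sign may be chosen. ∎

Our quadratics are built from the following data:

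- affine *forms* $\ell_1,\dots,\ell_m$ of a vector $u$, with Jacobian $V$ and positive weights $\Omega=\operatorname{diag}(\omega_i)$;
- a positive diagonal matrix $H$ and a point $u^*$;
- a symmetric matrix $C$ with $\|\Omega^{1/2}C\Omega^{1/2}\|\le\frac12$.

Each form has $r$ coordinates of $x$, its *copies*, so $n=mr$. Column $i$ of $R\in R^{n\times m}$ equals $\sqrt{\omega_i/r}$ on the copies of $\ell_i$ and zero elsewhere. Put

$$P=I+R(C+VH^{-1}V^T)R^T,\qquad a=R\ell(u^*).$$

Since $R^TR=\Omega$, we have $P\succeq I/2$ and

$$\kappa\le3+2\sum_{i,k}\omega_iV_{ik}^2/H_{kk}.\tag{1}$$

**Lemma 2.2.** Let $\sigma\in\{-1,0,1\}^n$, where $0$ leaves a coordinate free. Minimizing $f$ on $O_\sigma$ is equivalent to solving

$$H(u-u^*)+V^T\lambda=0,\qquad z=\ell(u)-C\lambda,\qquad\lambda_i=\omega_i\rho_iz_i,\tag{2}$$

where $\rho_i$ is the fraction of copies of $\ell_i$ whose sign in $\sigma$ is strictly opposite to $z_i$. These copies vanish and are exactly the eligible ones. The other copies equal $\sqrt{\omega_i/r}\,z_i$. Moreover,

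$$0\le f(x)-\tfrac12(u-u^*)^TH(u-u^*)\le\lambda^Tz.\tag{3}$$

*Proof.* Given $x$ with gradient $\gamma$, put $\lambda=-R^T\gamma$ and define $u,z$ by the first two equations. Then $x=a+P\gamma=\gamma+Rz$. The optimality conditions say that $x$ vanishes where $\sigma$ opposes $Rz$ and that $\gamma$ vanishes elsewhere. This gives the third equation, and the argument can be reversed. Finally,

$$2f=\|\gamma\|^2+\lambda^TC\lambda+(u-u^*)^TH(u-u^*),$$

where $\|\gamma\|^2=\lambda^Tz$ and $|\lambda^TC\lambda|\le\frac12\|\gamma\|^2$. ∎

We call $z_i$ the *displacement* and $\lambda_i$ the *force* of the form.

For $J\ge2$ and $h>0$, define the Klee–Minty path by

$$\bar w_J(\tau)=\tau,\qquad\bar w_{j-1}(\tau)=|\bar w_j(\tau)|-2^{j-2}h\quad(1\le j\le J),\qquad|\tau|\le2^{J-1}h.$$

Each component has slope $\pm1$ between consecutive multiples of $h$. At an interior multiple $bh$, exactly one $\bar w_j$ with $j\ge1$ vanishes, and we call $bh$ a *fold of level* $j$. The level is $J$ for $b=0$, and otherwise $b$ is an odd multiple of $2^{j-1}$. Also, $|\bar w_j|$ is the distance to the nearest fold of level $j$.

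For variables $w_0,\dots,w_J$, put $v_j=w_{j-1}+2^{j-2}h$. The two *slacks* of level $j$ are $v_j\pm w_j$. On a segment of the path between folds, one of them is zero and is called *closed*. The other equals $2|\bar w_j|$ and is called *open*.

## 3. An Observation

Short runs always exist, and the greedy rules are at least as fast as steepest descent. The argument for the last bound below is of the kind used for fully corrective methods [15].

**Theorem 3.1.** From every $x(\sigma)$, some sequence of at most $n$ eligible reversals solves (QBP). Rules (S) and $(B_q)$ satisfy $f(x_{k+1})\le(1-1/\kappa)f(x_k)$ and stop within $\min\{2^n,n(2\kappa+1)\}$ iterations.

*Proof.* Let $P^{-1}$ have extreme eigenvalues $\mu,L$. At $x=x(\sigma)\ne a$, put $I=\{i\mid\sigma_ia_i<0\}$ and $W=\sum_Ia_i^2$. Then

$$\mu W\le2f(x)=-\gamma^Ta\le\sum_I|\gamma_i||a_i|\le\|\gamma\|\sqrt W.$$

So some index in $I$ is eligible, and reversing it reduces $|I|$.

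Both greedy rules do at least as well as the point $x-\gamma/L$. They therefore decrease $f$ by at least $\|\gamma\|^2/(2L)\ge\max\{f/\kappa,\,2f^2/(LW)\}$, and no orthant repeats.

Let $S_i$ be the sum of the $i$ smallest numbers $a_l^2$. If $S_{i-1}<W\le S_i$, then $W$ has a term at least as large as the $i$-th smallest, so $W>S_i/2$. At such an iterate $1/f<4/(\mu S_i)$, and the iteration increases $1/f$ by at least $2/(LS_i)$. Thus each $i$ occurs at most $2\kappa+1$ times. ∎

## 4. A Lower Bound for Greedy Rules

**Example 4.1.** Take $h=6$, $C=0$, $u=(w_0,\dots,w_J,e_0,\dots,e_J)$ and a small absolute constant $\varepsilon>0$. For $1\le j\le J$, put

$$\mu_j=\varepsilon(3/4)^{J-j}2^{-j},\qquad\alpha_j=\varepsilon^3(3/4)^{J-j}.$$

The entries of $H$ for $w_0,w_j,e_0,e_j$ are $1,\mu_j,\varepsilon,\varepsilon^2$. The only nonzero entry of $u^*$ is $w_J^*=2/\mu_J$. Put $k_1=w_0+e_0$, $k_2=w_0-3e_0$, $\chi_1=-1$, and $\chi_j=1$ for $j\ge2$. There are $12J+1$ forms.

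- The *base form* $w_0-\varepsilon e_0$ has weight $1$.
- Level $j$ has four *triggers* $t_{ji}-\varepsilon\beta_ie_j$ of weight $\varepsilon$, where
$$t_j=(w_j-\tfrac32,\ -w_j-\tfrac32,\ v_j-\tfrac52,\ v_j-\tfrac72),\qquad\beta=(-8,-8,19,-9).$$
- Each slack $p$ of level $j$ has four *pallets* of weight $\alpha_j$:
$$p/\alpha_j+(\chi_jk_1,\ \chi_jk_2,\ e_j-\chi_jk_1,\ e_j-\chi_jk_2).$$

We now describe the intended run. The segment $[6b,6b+6]$ has two *stations*, $\tau=6b+4$ and $\tau=6b+5$. Let $d_j$ be the slope of $|\bar w_j|$ on it, and let $\delta=d_1$. The sign $\delta$ alternates between segments. For level $j$, the segment is an *exit* if it ends at a fold of that level, an *entry* if it begins at one, and *ordinary* otherwise. Exits have $(\chi_j\delta,d_j)=(1,-1)$, and entries have $(-1,1)$.

Write the closed slack of level $j$ as $\alpha_j\xi_j$. Then $(w_0,e_0,\dots,e_J,\xi_1,\dots,\xi_J)$ are coordinates for $u$. We assign them *nominal values*. At the first station $(w_0,e_0)=(\delta,\delta)$, and at the second $(w_0,e_0)=(2\delta,0)$. The rest are given below, where $s=\chi_j\delta$ and terms of order $\varepsilon$ are omitted.

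| Segment, station | $v_j$ | $e_j$ | $\xi_j$ | Pallets of the closed slack |
|---|---|---|---|---|
| ordinary, 1 | $\ge7$ | 0 | $-d_j$ | $-d_j+s(2,-2,-2,2)$ |
| ordinary, 2 | $\ge7$ | 0 | $-d_j$ | $-d_j+s(2,2,-2,-2)$ |
| exit, 1 | 2 | 4 | 0 | $(2,-2,2,6)$ |
| exit, 2 | 1 | 4 | 0 | $(2,2,2,2)$ |
| entry, 1 | 4 | 4 | 0 | $(-2,2,6,2)$ |
| entry, 2 | 5 | 0 | 0 | $(-2,-2,2,2)$ |

Pallets of open slacks are positive. Every form thus has a nominal sign at each station. Let $Z$ be the set of forms whose sign differs from that at the preceding station. It consists of the following forms.

- The base form belongs to $Z$ at first stations.
- In an ordinary segment, pallets 1, 3 of the closed slack belong to $Z$ at the first station, and pallets 2, 4 at the second. In an exit or entry, only pallet 1 and then only pallet 2 does.
- At an exit, triggers 3, 4 belong to $Z$ at the first station, with values $-\frac12,-\frac32$. One of triggers 1, 2 does at the second, with value $-\frac12$.
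- At the first station of the following entry, the other of triggers 1, 2 belongs to $Z$, together with triggers 3, 4. Their values are $\frac52,\frac32,\frac12$.

In particular, *the sets $Z$ of consecutive stations are disjoint*.

**Lemma 4.1.** If $\varepsilon$ is small enough, independently of $J$, the following holds at every station outside the first segment. Fix $\rho_i\in[1-\varepsilon,1]$ for $i\in Z$ and $\rho_i=0$ otherwise. Then the linear system (2) has a solution within $O(\varepsilon)$ of the nominal coordinates, and there every form has its nominal sign.

*Proof.* The system expresses stationarity of

$$\tfrac12u^THu-2w_J+\tfrac12\sum_Z\omega_i\rho_i\ell_i^2.$$

In the new coordinates, $\partial w_l/\partial w_0=\pm1$, and $\partial w_l/\partial\xi_j$ is $\pm\alpha_j$ for $l\ge j$ and zero otherwise. For $l=J$ these derivatives are $\delta$ and $-\alpha_jd_j$.

Divide the equations for $e_0,e_j,\xi_j$ by $\varepsilon,\varepsilon^2,\alpha_j$. Let $\iota$ be $1$ at first stations and $0$ at second stations. The leading terms are

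$$(1+\iota)w_0=2\delta,\qquad e_0=\iota w_0,\qquad e_j=\sum\beta_it_{ji},\qquad\sum\ell_i=-2d_j.$$

The sums run over the triggers and the pallets, respectively, of level $j$ in $Z$. To leading order, $t_{ji}$ is $\pm w_0$ plus a constant. The nominal values solve these equations, by the table and the identities

$$-\tfrac{19}2+\tfrac{27}2=(-8)(-\tfrac12)=-20+\tfrac{57}2-\tfrac92=4.$$

The leading system determines first $w_0$, then the $e_j$, then the $\xi_j$. Its diagonal entries are $1$ or $2$ and its row sums are bounded. Hence its inverse has $\infty$-norm bounded independently of $J$.

Now $\sum\alpha_j\le4\varepsilon^3$, $\sum2^j\mu_j\le4\varepsilon$, and $Z$ contains triggers of at most two levels. So the omitted terms have nominal value $O(\varepsilon)$, and their coefficients have absolute row sums $O(\varepsilon)$. A Neumann series gives the first assertion.

The base form, the triggers and the pallets of closed slacks change by $O(\varepsilon)$, while their nominal absolute values are at least $\frac12$. Open slacks are at least $1$, so their pallets are at least $\varepsilon^{-3}-O(1)$. ∎

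**Theorem 4.1.** There is an absolute constant $c$ with the following property. For all $J\ge2$ and $q\ge0$, some (QBP) with $n\le cJ(q+1)$ and $\kappa\le c2^J$ has a starting point from which both (S) and $(B_q)$ satisfy

$$f(x_k)>\tfrac12f(x_0)\qquad\text{for all }k\le2^J.$$

For $q=0$, one may take $n=12J+1$.

*Proof.* Use Example 4.1 with $r=\max\{1,\lceil q/\varepsilon\rceil\}$. Say that $x$ is *at* a station if it comes from Lemmas 4.1 and 2.2 for that station. Its nonzero coordinates then have the nominal signs, and only copies of forms in $Z$ vanish. Let $\sigma^0$ consist of the nominal signs at the second station of the path. Then $x_0$ is at the third.

Rule (S) adopts the nominal signs of the current station. By the two lemmas, its next iterate is at the next station.

Rule $(B_q)$ minimizes over a union of cones. Each cone keeps the signs of the nonzero coordinates, except for at most $q$ of them. Consecutive sets $Z$ are disjoint, so each form in the next $Z$ keeps a fraction at least $1-\varepsilon$ of its constraints. The minimizer on every such cone is therefore at the next station.

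This continues for $2^{J+1}-3\ge2^J$ iterations. Since $|w_J|\le3\cdot2^J$, formula (3) gives $f=(1+O(\varepsilon))2^{J+1}/\varepsilon$ at every station. Finally, the contribution of level $j$ to (1) is

$$O\big(1/(\alpha_j\mu_j)\big)=O\big(\varepsilon^{-4}2^J(8/9)^{J-j}\big),$$

and these contributions sum to $O(2^J)$. ∎

**Theorem 4.2.** There are constants $c_1,c_2>0$ such that, for all large $K$ and all $n\ge c_1\log K$, rules (S) and $(B_0)$ require at least $c_2nK/\log K$ iterations on some (QBP) with $n$ variables and $\kappa\le K$.

*Proof.* Take $(P,a)$ from Theorem 4.1 with $q=0$. Strict complementarity holds at the iterates considered there. We may therefore perturb $a$ so that it has no zero entry. Given another instance $(P',a')$ with starting orthant $\sigma'$, form the instance with data

$$\begin{bmatrix}P&-\eta a\sigma'^T\\-\eta\sigma'a^T&P'\end{bmatrix},\qquad(a,ta'),\qquad0<t\ll\eta\ll1.$$

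If $x(\sigma)\ne a$ has gradient $\gamma$, the point with gradient $(\gamma,0)$ is $\big(x(\sigma),\,ta'+2\eta f(x(\sigma))\sigma'\big)$. Its second block is interior to $O_{\sigma'}$, so it is the minimizer on $O_\sigma\times O_{\sigma'}$. Its value is $f(x(\sigma))$.

Likewise, an orthant minimizer $x'$ of the second instance, with gradient $\gamma'$, gives the point $(a+O(t),tx')$ with gradient $(0,t\gamma')$ and value $t^2f'(x')$. Its first block is interior to the orthant of $a$.

For small $t$, either rule thus completes a run on the first instance and then performs a run on the second. The spectrum is arbitrarily close to the union of the two spectra. Choose $2^J$ to be a sufficiently small constant fraction of $K$ and join $\lfloor n/(12J+1)\rfloor$ instances. Fill up with independent variables started at nonzero optimal values. ∎

## 5. A Lower Bound for Random Rules

Under a uniform rule, the copies of a form change sign gradually, at a pace chosen by the rule. In the next example, $w_J$ has to pass a long row of gates one at a time. The forces on the gates move the pallets, and this keeps the closed slacks near zero. Near a fold, one level receives no such impulses, so its slack can open.

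**Example 5.1.** Let $J$ be large. Take $h=200$, $u=(w_0,\dots,w_J)$ and

$$r=J^{28},\qquad B=J^{-5},\qquad\mu=J^{-3}2^{-J},\qquad H=\operatorname{diag}(1/J,\mu,\dots,\mu).$$

Put $w^0=\bar w(100+1/J)$ and $u^*=w^0+(0,\dots,0,1/\mu)$.

- The *gates* of level $j$ are the forms $w_j-c$ of weight $J$. Here $c$ is an integer with $|c|\le50$ for $j=1$ and $|c|\le149$ for $j\ge2$. A gate is *inner* if $|c|\le50$.
- For each slack $p$ of level $j$ and each gate $G$ other than the inner gates of level $j$, there are two *pallets attached to* $G$. Both are the form $p$, with weight $J^7$. Their entries in $C$ with $G$ are $\mp B$, so their displacements are $p\pm B\lambda_G$.

All other entries of $C$ vanish. We have $m=O(J^2)$ and $n=O(J^{30})$. The matrix $\Omega^{1/2}C\Omega^{1/2}$ consists of stars with at most $4J$ leaves and entries $\pm1/J$, so its norm is at most $2/\sqrt J$. By (1), $\kappa=O(J^{12}2^J)$.

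In $\sigma^0$, the copies of a form have the sign of its value at $\bar w(99.5)$. For closed slacks, the pallet $p\pm B\lambda_G$ receives the sign $\pm$. Then (2) is solved by $u=w^0$, with force $1$ on the gate $w_J-100$ and no other force.

We realize a uniform rule by drawing independent uniform coordinates at times $1/n,2/n,\dots$. A coordinate that was eligible at the start of the iteration is reversed when first drawn. The iteration ends at the $N$-th reversal.

The starting times of iterations are called *samples*. Let $\theta_i(t)$ be the fraction of negative copies of $\ell_i$, interpolated linearly between draws. During an iteration, let $s_i(t)$ be $1$, $0$ or the unchanged $\theta_i$, according as $z_i$ was negative, positive or zero at its sample. For $t<0$, put $s_i(t)=\theta_i(0)$.

**Lemma 5.1.** With probability at least $1-2^{-J}$, the following hold up to time $2J\cdot2^J$. Every $2Jn$ consecutive draws contain all coordinates, and

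$$\Big|\theta_i(t)-\int_{-\infty}^te^{t'-t}s_i(t')\,dt'\Big|\le J^{-12}\qquad\text{for all }i.\tag{4}$$

*Proof.* A given coordinate is missed by $2Jn$ given draws with probability at most $e^{-2J}$.

One draw changes $\theta_i$ by $(s_i-\theta_i)/n$ plus a martingale difference of size at most $1/r$. Up to $O(1/r)$, the error in (4) is the sum of these differences, discounted by powers of $1-1/n$. Their squared bounds sum to at most $n/r^2=m/r$. Azuma's inequality bounds the probability that this sum exceeds $J^{-12}/2$ in absolute value by

$$2\exp\big(-J^{-24}r/(8m)\big)=e^{-\Omega(J^2)}.$$

A union bound over $J^{O(1)}2^J$ events finishes the proof. ∎

Assume this event from now on. Each iteration then lasts at most $2J$, so it covers the first $2^J$ iterations.

We also solve (2) between samples, using

$$\lambda_i=\omega_i\big(\theta_i\max\{z_i,0\}+(1-\theta_i)\min\{z_i,0\}\big).$$

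This function of $z_i$ is nondecreasing, $\omega_i$-Lipschitz and zero at zero. Since $\Omega^{-1}+C+VH^{-1}V^T\succ0$, solutions are unique and bounded uniformly in $\theta$. They exist for rational $\theta$ by Lemma 2.2. By compactness they exist for all $\theta$ and depend continuously on it.

For each integer $g\in[0,2^J+200]$, exactly one gate vanishes at $\bar w(g)$. We call it *gate $g$*. Let $Z_g$ and $F_g$ be its displacement and force, multiplied by its slope along the path at $g$. Let $A_g$ be the fraction of its copies whose sign is opposite to that slope. Then $F_g=JA_gZ_g$ if $Z_g\ge0$, and $F_g=J(1-A_g)Z_g$ otherwise. Let $\Lambda$ be the largest absolute gate force.

Put $T_{100}=0$, and let $T_{g+1}$ be the first sample after $T_g$ with $Z_{g+1}\ge0$. On $[T_g,T_{g+1}]$, write

$$g=200b+\eta\quad(-75\le\eta\le124),\qquad\tau=w_J,\qquad\zeta=\tau-200b.$$

Let $j$ be the level of the fold $200b$, and put $v=v_j$. At the other levels, slacks are called closed or open according to their values at $\bar w(200b)$. At level $j$, the slack that vanishes just before the fold is $p_{\rm old}$, and the other is $p_{\rm new}$.

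**Lemma 5.2.** During the first $2^J$ iterations, the following hold on $[T_g,T_{g+1}]$.

(H1) $g-\frac12\le\tau\le g+\frac32$.

(H2) Gate forces are at most $2$, and pallet forces at most $J^3$, in absolute value.

(H3) Closed slacks satisfy $|p|\le3B$.

(H4) $|\zeta|-1\le v\le\max\{\zeta,100\}+1$, and $v\ge99$ if $-10<\eta\le90$.

*Proof.* We prove four further statements at the same time.

(C1) $F_{g-1}+F_g+F_{g+1}=1+O(1/J)$, each term is at least $-O(1/J)$, and all other gate forces are $O(1/J)$.

(C2) Closed slacks satisfy $|p|<B\Lambda$. Also $p_{\rm new}>-B\Lambda$, and $p_{\rm new}<B\Lambda$ if $\eta\ge110$.

(C3) If $\eta\ge-40$, all pallets of $p_{\rm old}$ have positive displacement.

(C4) $A_g(T_{g+1})\le(1+O(1/J))/J$ and $T_{g+1}-T_g\ge\ln(J/2)$.

The bounds (H1)–(H4) hold at time $0$. Assume that they hold up to time $t$, that (C1)–(C3) hold at earlier samples, and that (C4) holds for earlier intervals. We derive (C1)–(C3) at $t$, and (H1)–(H4) with strict inequalities. Continuity then extends them through the interval, and Step 6 passes to the next one. All implied constants are absolute.

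By (C4), the samples before $T_{g-i}$ have total weight at most $(2/J)^i$ in (4). If $g-i<100$, the "samples since $T_{g-i}$" are understood to include the initial signs.

*Step 1. Negligible forces.* By (H3),

$$w_l=\bar w_l(\tau)+O(JB)\quad(l\ge j),\qquad w_l=\bar w_l(200b+v)+O(JB)\quad(l<j).$$

Hence every component of $w-\bar w(g)$ is $O(1)$, and open slacks exceed $100$. Gates of level below $j$ stay away from zero, since $v\le127$. Up to $O(JB)$, we have $p_{\rm old}=v+\zeta$ and $p_{\rm new}=v-\zeta$. For $|g'-g|\le20$, gate $g'$ has level at least $j$, and (H2) gives $Z_{g'}=\tau-g'+O(1/J)$.

Call a form *quiet* if its displacement has one strict sign at $t$ and at all samples since $T_{g-13}$. By (4), its fraction of opposing copies is $O(J^{-12})$.

Suppose that this fraction is not zero. Every coordinate is drawn once in time $2J$, so the displacement had the other sign, or was zero, at a sample at most $O(J)$ ago (counting the initial signs). Since then $g$ has grown by $O(J)$. The present displacement is therefore $O(J)$. Thus a quiet gate has force $O(J^{-10})$, and the absolute forces of all quiet forms sum to $O(J^{-2})$.

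The following forms are quiet:

- all gates except $g-14,\dots,g+1$;
- the pallets of open slacks;
- the pallets of $p_{\rm new}$ if $\eta\le90$, by (H4);
- the pallets of $p_{\rm old}$ if $\eta>0$, by (H4) and the earlier cases of (C3).

*Step 2. Balance of forces.* Let $Y_{\rm old}$ and $Y_{\rm new}$ be the total pallet forces of the two slacks of level $j$. Multiply the first equation of (2) by two directions that preserve all closed slacks. The first raises $v$ by one and moves only $w_0,\dots,w_{j-1}$. The second raises $\tau$ by one and moves only $w_j,\dots,w_J$. Their entries are $0,\pm1$, and the terms $\mu(w_l-w_l^0)$ contribute $O(J^{-2})$. We obtain

$$Y_{\rm old}+Y_{\rm new}=(100-v)/J+O(J^{-2}),\tag{5}$$

$$\sum_{g'=g-14}^{g+1}F_{g'}=1-Y_{\rm old}+Y_{\rm new}+O(J^{-2})=1+O(1/J).\tag{6}$$

The last equality uses (5) and the fact that one of the two groups is quiet.

For a closed slack of level $l$, move only $w_0,\dots,w_{l-1}$ if $l<j$, and only $w_l,\dots,w_J$ if $l>j$. The same calculation shows that its total pallet force is $O(1)$.

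*Step 3. The gates.* Gate $g+1$ had $Z_{g+1}<0$ at all earlier samples since $T_{g-13}$. So $A_{g+1}=1-O(J^{-12})$, and $F_{g+1}\ge-O(J^{-11})$.

For $0\le i\le13$, we have had $Z_{g-1-i}>0$ since $T_{g-i}$. Hence (4) and (C4) give

$$0\le F_{g-1}\le\tau-g+1+O(1/J),\qquad0\le F_{g-1-i}=O(J^{-i}+J^{-11})\quad(i\ge1).\tag{7}$$

Among these gates, those numbered below $100$ have no opposing copies.

If $F_g<0$, then $\tau\le g+O(1/J)$ and $F_{g+1}\le0$. In that case (6) and (7) yield $F_g\ge-O(1/J)$. This proves (C1).

If $\tau\le g-\frac14$, the sum in (6) would be at most $\frac34+O(1/J)$. On the other side, $F_{g+1}\le1+O(1/J)$ gives $\tau\le g+1+O(1/J)$. So (H1) is strict.

*Step 4. Holding a slack.* Let $p$ have total pallet force $O(1)$ and pallets attached to gates $g-4,\dots,g+1$. We claim that if $p<B\Lambda$ at the earlier samples since $T_{g-3}$, then $p<B\Lambda$ now. The same holds for $-p$, by symmetry.

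Suppose that $p\ge B\Lambda$. Then all its pallets have nonnegative force. By (C1), $\Lambda\ge0.3$. Let $g^*$ be the first of $g-1,g,g+1$ with $F_{g^*}\ge\frac14$. Since $Z_{g^*}<3$, we have $A_{g^*}\ge1/(12J)$. By (4), the samples since $T_{g-3}$ with $Z_{g^*}\le0$ have weight at least $1/(13J)$.

At each such sample, the largest force belonged to one of the gates $g-4,\dots,g^*-1$. One pallet attached to that gate had displacement $p-B\Lambda<0$. For the initial signs, use the negative pallet attached to gate $99$.

By (4) again, the fractions $\theta_i$ of the pallets of $p$ attached to these gates sum to at least $1/(14J)$. These gates now have absolute force at most $\frac14$, so the pallets have displacement at least $B/20$. The total force is thus at least

$$J^7B/(280J)=J/280,$$

a contradiction.

Nearby gates can be inner only at level $j$. The claim therefore applies to all closed slacks, including one that was $p_{\rm new}$ at the preceding fold. This proves their part of (C2) and makes (H3) strict.

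*Step 5. Passing a fold.* First let $\eta\le-10$, so that $Y_{\rm new}=O(J^{-2})$. If $v\ge100.5$, then $Y_{\rm old}\ge0$, contrary to (5). If $p_{\rm old}\le1$, then $v\le77$, and (5) gives $Y_{\rm old}\ge20/J$. In particular $p_{\rm old}>-2B$. So (H4) is strict.

Suppose also that $\eta\ge-40$. Every gate with pallets of level $j$ is quiet or numbered at most $g-11$, and so has force $O(J^{-10})$. If one pallet of $p_{\rm old}$ had nonpositive displacement, all would have displacement at most $O(BJ^{-10})$. This would give both $p_{\rm old}\le1$ and $Y_{\rm old}\le O(J^{-7})$, which is impossible. Thus (C3) holds. For $\eta>-10$, it follows directly from (H4).

For $-27\le\eta\le90$, both groups are now known to be quiet. Then (5) gives $v=100+O(1/J)$, and (H4) is strict. For all $\eta\le90$, we have $p_{\rm new}>0$.

For $\eta>90$, Step 4 applied to $-p_{\rm new}$ gives $p_{\rm new}>-B\Lambda$. If $p_{\rm new}\ge B\Lambda$, then $Y_{\rm new}\ge0$, and (5) gives $v\le100+O(1/J)$. This cannot happen for $\eta\ge110$. So (C2) holds and (H4) is strict.

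Every slack has total pallet force $O(1)$. If its pallets have a common sign, each force is $O(1)$. Otherwise $|p|\le2B$, and each absolute force is at most $4J^2$. Together with (C1), this makes (H2) strict.

*Step 6. The next interval.* At $T_{g+1}$ we have $\tau=g+1+O(1/J)$, and all terms of the sum in (6) are nonnegative. Hence $A_g\le(1+O(1/J))/J$, with a constant that does not depend on earlier intervals. Since $A_g(T_g)=1-O(J^{-12})$, formula (4) gives $e^{T_g-T_{g+1}}\le2/J$. This is (C4).

The bounds (H1)–(H4) for $g+1$ hold at this time. When $\eta$ passes from $-10$ to $-9$, use $v=100+O(1/J)$. When $b$ increases, (C2) bounds the newly closed slack, and the next value of $v$ is $75+O(1/J)$. The other cases are immediate. ∎

The main result of this section follows.

**Theorem 5.1.** For every sufficiently large $J$, there are a problem (QBP) with $n=O(J^{30})$ and $\kappa=O(J^{12}2^J)$, and a starting point, such that every uniform rule satisfies

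$$f(x_k)>\tfrac12f(x_0)\qquad\text{for all }k\le2^J$$

with probability at least $1-2^{-J}$.

*Proof.* Use Example 5.1 and the event of Lemma 5.1. The index $g$ increases by at most one per iteration. So Lemma 5.2 gives $w_J\le2^J+102$ throughout. By (3), $f(x_k)\ge(1-O(J^{-3}))/(2\mu)$, whereas $f(x_0)\le1/(2\mu)+1$. ∎

## 6. Conclusions

Exact minimization over faces makes the algorithm of [1] finite. With the steepest or the best adjacent face, however, its worst-case number of iterations to halve the error on (QBP) is $\Theta(\kappa)$, the same order as for steepest descent. Already $O(\log\kappa)$ variables suffice for this. For $n\ge c_1\log\kappa$, the termination bound $n(2\kappa+1)$ is sharp up to a factor $O(\log\kappa)$.

Uniform randomization does not give a polynomial bound either. It can require $2^{\Omega(n^{1/30})}$ iterations, and $\Omega(\kappa/\log^{12}\kappa)$ iterations. We have not optimized these exponents. By Theorem 3.1, no superlinear lower bound on this class can cover every choice of faces. It remains open whether some rule that sees only the current iterate and its gradient needs only polynomially many iterations in $n$.
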